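\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ar}{\tilde{\mathbf{a}}^{(r)}}

\title{A short proof of the vanishing optimality gap in\\ global weight optimization of frame structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

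\begin{document}
\maketitle

\begin{abstract}
The least weight of a frame structure under compliance constraints can be bounded from below by the Lasserre hierarchy, and from above by scaling the first-order moments of a relaxation until they become feasible. A theorem of Tyburec, Ko\v{c}vara and Kru\v{z}\'ik states that the gap between these bounds tends to zero if the global minimizers form a convex set. We give a short, self-contained proof. Its main step is a single differentiation, which shows that a lexicographically minimal solution of the limiting relaxation is evaluation at a point. The proof needs no Positivstellensatz, no representing measure and no analysis of the compliance function, and it does not assume that the hierarchy converges. It also shows that the upper bound exists in every relaxation, so that a hypothesis of the original theorem can be dropped.
\end{abstract}

\section{Introduction}

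The bending stiffness of a frame element grows with the square or the cube of its cross-section area. Minimum-weight design of frames is therefore a non-convex problem. Its constraints are polynomial matrix inequalities, so the moment-sum-of-squares hierarchy \citep{Lasserre2001,Henrion2006} supplies lower bounds on the optimal weight.

To assess a lower bound, one also needs a feasible design. \citet{Tyburec2021} obtained such designs from the first-order moments in compliance minimization. For weight minimization, \citet{Tyburec2022} multiplied the first-order moments by the least factor that makes them feasible. Their main result, Theorem~3, says that the resulting optimality gap vanishes in the limit whenever the set of global minimizers is convex. The method has since been extended to free-vibration constraints \citep{Tyburec2026} and combined with term sparsity \citep{Handa2025}.

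The argument of \citet{Tyburec2022} has two parts. The upper bounds come from five propositions on the compliance function, which involve the derivative of a pseudo-inverse, a range--kernel partitioning of the stiffness matrix, and Schur complements. The limit is treated by quoting the convergence theorem of \citet{Henrion2006} and a convex-hull statement \citep[Proposition~7]{Tyburec2021}; the behavior of the scaling factor in this limit is left implicit. The later treatment by \citet{Tyburec2026} also takes the convergence theorem as given.

Most of the difficulty lies in that theorem, which rests on the matrix version \citep{Scherer2006} of the Positivstellensatz of \citet{Putinar1993}. In the scalar case, Putinar used the spectral theorem. \citet{Schweighofer2005} used P\'olya's theorem instead, and showed that optimal moments approach those of measures supported on the minimizers; see \citet{Schlosser2025} for rates. Closest to the present work is the proof of \citet[Section~4]{Burgdorf2012}. They obtain extreme positive functionals from the Krein--Milman theorem and prove them multiplicative by means of the Taylor polynomials of $\sqrt{1-x}$.

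\subsection{Aims and novelty}

Our aim is to prove Theorem~3 of \citet{Tyburec2022}, including the construction of the upper bounds to which it refers, without any of the above results. Beyond elementary linear algebra and calculus, we use only the Bolzano--Weierstrass theorem and the separation of a point from a compact convex set in $\mathbb{R}^n$.

There are two simplifications. First, we minimize finitely many moments one after another. Reweighting the resulting functional by $(1+tp)^2$, with $p$ a polynomial, preserves all constraints for both signs of $t$. The derivative at $t=0$ must therefore vanish, and this equation is exactly multiplicativity. Second, we replace the study of the compliance function by the fact that enlarging the cross-sections preserves feasibility.

The individual devices are known. Reweighting appears as localization of states in \citet{Burgdorf2012} and as a rounding tool in \citet{Barak2014,Barak2017}. Successive minimization is a standard way to find extreme points, and the differentiation is the one showing that a minimizer of a Rayleigh quotient is an eigenvector. The conclusion of Proposition~\ref{prop:point} also follows from the matrix Positivstellensatz. What we believe to be new is its direct proof and the resulting route to the theorem.

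Section~\ref{sec:msos} defines the hierarchy and proves the two facts about it that we need. Section~\ref{sec:methods} formulates the frame problem, constructs the upper bounds and proves the theorem. Section~\ref{sec:examples} examines the hypotheses on two examples, and Section~\ref{sec:discussion} concludes.

\section{Moment-sum-of-squares hierarchy}\label{sec:msos}

Let $w$ be a polynomial and $\bG$ a symmetric polynomial matrix of degree $d$, both in $\bx\in\mathbb{R}^n$. Suppose that the problem
\begin{equation}\label{eq:pop}
w^*=\min\bigl\{w(\bx):\ \bG(\bx)\succeq0,\ \ 1-x_e^2\ge0\ \text{ for } e=1,\dots,n\bigr\}
\end{equation}
is feasible, and let $\cM$ be its set of global minimizers. This set is non-empty and compact.

We regard a vector of moments as a linear functional $L$ on polynomials, with $L(\bx^\alpha)=y_\alpha$, and apply $L$ to vectors and matrices entrywise. Let $\bb_k$ be the column of monomials of degree at most $k$. For $2r\ge\max\{2,d,\deg w\}$ and $s=r-\lceil d/2\rceil$, the $r$-th relaxation minimizes $L(w)$ over the functionals on polynomials of degree at most $2r$, subject to
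\begin{equation}\label{eq:relax}
\begin{gathered}
L(1)=1,\qquad L(\bb_r\bb_r^\T)\succeq0,\qquad L(\bb_s\bb_s^\T\otimes\bG)\succeq0,\\
L\bigl((1-x_e^2)\,\bb_{r-1}\bb_{r-1}^\T\bigr)\succeq0\quad\text{for } e=1,\dots,n.
\end{gathered}
\end{equation}
We use only the following immediate consequences of these constraints.

\begin{definition}
For $r$ as above, or $r=\infty$, let $\cL_r$ be the set of linear functionals $L$ on polynomials of degree at most $2r$ such that
\begin{equation}\label{eq:pos}
L(1)=1,\qquad L(q^2)\ge0,\qquad L\bigl(q^2(1-x_e^2)\bigr)\ge0,\qquad L(q^2\bG)\succeq0
\end{equation}
for all $e$ and all polynomials $q$, whenever the argument of $L$ has degree at most $2r$.
\end{definition}

Convergence of functionals will mean convergence of their values on each polynomial. The first fact is the usual compactness of moments.

\begin{proposition}\label{prop:compact}
All moments of any $L\in\cL_r$ lie in $[-1,1]$. Consequently, $\cL_\infty$ is sequentially compact, and every sequence of functionals $L_r\in\cL_r$ with $r\to\infty$ has a subsequence converging to an element of $\cL_\infty$.
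\end{proposition}

\begin{proof}
For $|\alpha|<r$, taking $q=\bx^\alpha$ gives $L(\bx^{2\alpha}x_e^2)\le L(\bx^{2\alpha})$. By induction, $L(\bx^{2\alpha})\le1$ for $|\alpha|\le r$. Then $L((\bx^\alpha\pm\bx^\beta)^2)\ge0$ yields $|L(\bx^{\alpha+\beta})|\le1$ for $|\alpha|,|\beta|\le r$. As there are countably many monomials, a diagonal argument provides the convergent subsequences. Each condition in \eqref{eq:pos} passes to the limit.
\end{proof}

In particular, the feasible set of \eqref{eq:relax} is compact. It contains the evaluation $p\mapsto p(\bz)$ at any $\bz\in\cM$. Hence the $r$-th relaxation has optimal solutions, and each such solution $L_r$ satisfies
\begin{equation}\label{eq:lower}
L_r\in\cL_r,\qquad L_r(w)\le w^*.
\end{equation}

The second fact is the main step of the paper.

\begin{proposition}\label{prop:point}
Let $\bar L\in\cL_\infty$ satisfy $\bar L(w)\le w^*$. For every polynomial $h$, there is a global minimizer $\bz\in\cM$ with $h(\bz)\le\bar L(h)$.
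\end{proposition}

\begin{proof}
Put $(g_1,\dots,g_{n+2})=(w,h,x_1,\dots,x_n)$. Minimize $L(g_1)$ over $\cL_\infty$, then minimize $L(g_2)$ among the minimizers, and so on. By Proposition~\ref{prop:compact}, each stage leaves a non-empty sequentially compact set. Let $L$ be a functional that remains after the last stage. We show by induction on $k$ that
\begin{equation}\label{eq:mult}
L(pg_k)=L(p)\,L(g_k)\quad\text{for every polynomial } p.
\end{equation}

Let $k\ge1$, assume \eqref{eq:mult} for all smaller indices, and fix $p$. For real $t$ near zero we have $L((1+tp)^2)>0$, so we may define a functional $L^t$ by
\[
L^t(g)=\frac{L\bigl((1+tp)^2g\bigr)}{L\bigl((1+tp)^2\bigr)}.
\]
A product of squares is a square, so $L^t\in\cL_\infty$. The induction hypothesis, applied to the polynomial $(1+tp)^2$, gives $L^t(g_i)=L(g_i)$ for all $i<k$. Thus $L^t$ competes in the $k$-th stage, and $L^t(g_k)$ is smallest at $t=0$. Therefore
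\[
0=\frac{\mathrm{d}}{\mathrm{d}t}L^t(g_k)\Big|_{t=0}=2L(pg_k)-2L(p)\,L(g_k),
\]
which is \eqref{eq:mult}.

Set $\bz=L(\bx)$. By \eqref{eq:mult}, $L(px_e)=L(p)z_e$ for all $p$ and $e$, so induction on the degree gives $L(p)=p(\bz)$ for every $p$. Taking $q=1$ in \eqref{eq:pos} shows that $\bz$ is feasible for \eqref{eq:pop}. By the first stage,
\[
w^*\le w(\bz)=L(w)\le\bar L(w)\le w^*.
\]
Equality holds throughout. Hence $\bz\in\cM$, and $\bar L$ competes in the second stage, which gives $h(\bz)=L(h)\le\bar L(h)$.
\end{proof}

\begin{remark}
With $h=w$, the two propositions and \eqref{eq:lower} give $L_r(w)\to w^*$. For problem \eqref{eq:pop}, the convergence theorem of \citet{Henrion2006} is thus a by-product.
\end{remark}

\section{Methods}\label{sec:methods}

\subsection{Optimization problem formulation}

We adopt the setting of \citet{Tyburec2022}. A design is a vector $\ba\in\mathbb{R}^n$, $\ba\ge\mathbf{0}$, of cross-section areas. Its weight and its stiffness matrix in the $j$-th of finitely many load cases are
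\begin{equation}\label{eq:data}
w(\ba)=\sum_{e=1}^n\rho_e\ell_ea_e,\qquad
\bK_j(\ba)=\bK_{j,0}+\sum_{e=1}^n\sum_{i=1}^3\bK_{j,e}^{(i)}a_e^i,
\end{equation}
where $\rho_e,\ell_e>0$ and all coefficient matrices are positive semidefinite. Given loads $\bff_j$ and compliance bounds $\bar c_j>0$, the design is feasible if, for every $j$, the equilibrium equation $\bK_j(\ba)\bu_j=\bff_j$ has a solution with $\bff_j^\T\bu_j\le\bar c_j$. As is well known, this is equivalent to
\begin{equation}\label{eq:pmi}
\bG_j(\ba)=\begin{pmatrix}\bar c_j&-\bff_j^\T\\-\bff_j&\bK_j(\ba)\end{pmatrix}\succeq0\quad\text{for all } j.
\end{equation}
Indeed, \eqref{eq:pmi} says that the convex quadratic $\bu\mapsto\bar c_j-2\bff_j^\T\bu+\bu^\T\bK_j(\ba)\bu$ is non-negative. This quadratic is bounded below exactly when an equilibrium $\bu_j$ exists, and its minimum is then $\bar c_j-\bff_j^\T\bu_j$.

Collect the blocks $\bG_j$ into one block-diagonal matrix of degree $d\le3$,
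\begin{equation}\label{eq:G}
\bG(\ba)=\bG(\mathbf{0})+\sum_{e=1}^n\sum_{i=1}^d\bG_e^{(i)}a_e^i,\qquad\bG_e^{(i)}\succeq0.
\end{equation}
The feasible set $\cF=\{\ba\ge\mathbf{0}:\bG(\ba)\succeq0\}$ is closed, and \eqref{eq:G} shows that
\begin{equation}\label{eq:up}
\ba\in\cF\ \text{ and }\ \ba'\ge\ba\quad\Longrightarrow\quad\ba'\in\cF.
\end{equation}

\begin{assumption}\label{ass:feasible}
The set $\cF$ is non-empty.
\end{assumption}

We make this assumption from now on. Since all $\rho_e\ell_e$ are positive, $w$ attains its minimum $w^*$ over $\cF$.

\subsection{Polynomial programming reformulation}

Fix any positive number $\bar w\ge w^*$; \citet{Tyburec2022} take the weight of a feasible design. Every global minimizer satisfies $0\le a_e\le\bar a_e$, where $\bar a_e=\bar w/(\rho_e\ell_e)$. Introduce scaled variables $\bx$ by
\begin{equation}\label{eq:scale}
a_e=\frac{x_e+1}{2}\,\bar a_e,\qquad\text{so that}\qquad1-x_e^2=\frac{4}{\bar a_e^2}\,a_e(\bar a_e-a_e).
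\end{equation}
We use this affine bijection to identify points, and polynomials, in $\ba$ and in $\bx$. Adding the constraints $x_e^2\le1$ changes neither $w^*$ nor the set $\cM$ of global minimizers. It puts the problem into the form \eqref{eq:pop}, which is formulation (22) of \citet{Tyburec2022}.

For each $r$, let $L_r$ be any optimal solution of the $r$-th relaxation, and let $\ar=L_r(\ba)$ be its unscaled first-order moments. As $w$ is linear in $\ba$, the lower bound given by the relaxation is
\begin{equation}\label{eq:lb}
L_r(w)=w(\ar)=0.5\,\bar w\,\bigl(n+\mathbf{1}^\T L_r(\bx)\bigr).
\end{equation}

\subsection{Upper bounds by scalarization}

\begin{proposition}\label{prop:scale}
In every relaxation, $\ar\ge\mathbf{0}$ and the optimal scaling factor
\[
\delta_r=\min\{\delta\ge0:\ \delta\ar\in\cF\}
\]
exists.
\end{proposition}

\begin{proof}
Write $L=L_r$ and $\tilde\ba=\ar$. By \eqref{eq:pos} and \eqref{eq:scale},
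\[
0\le L(a_e^2)\le\bar a_e\tilde a_e.
\]
Hence $\tilde a_e\ge0$, and $\tilde a_e=0$ forces $L(a_e^2)=0$. If $d=3$, then $r\ge2$, and $\tilde a_e=0$ also forces $L(a_e^3)=0$ by the Cauchy--Schwarz inequality $L(a_e^3)^2\le L(a_e^2)L(a_e^4)$. Now \eqref{eq:G} gives
\[
\bG(\delta\tilde\ba)=L(\bG)+\sum_{e=1}^n\sum_{i=1}^d\bG_e^{(i)}\bigl[(\delta\tilde a_e)^i-L(a_e^i)\bigr].
\]
The brackets with $\tilde a_e=0$ vanish, and the others are positive for large $\delta$. Since $L(\bG)\succeq0$, the design $\delta\tilde\ba$ is then feasible. The minimum exists because $\cF$ is closed.
\end{proof}

\begin{remark}\label{rem:same}
If $w^*>0$, then $\delta_r>0$ is the factor $\delta^*$ of \citet{Tyburec2022}, namely the least $\delta>0$ with $\bff_j^\T\bK_j(\delta\ar)^\dagger\bff_j\le\bar c_j$ for all $j$. To see this, note that the range of $\bK_j(\delta\ar)$ does not depend on $\delta>0$, by \eqref{eq:data}, and contains $\bff_j$, by Proposition~\ref{prop:scale}. Their inequalities therefore express $\delta\ar\in\cF$. If $w^*=0$, then $\ar=\mathbf{0}$ and the gap below is zero for any choice of the factor.
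\end{remark}

\subsection{Global $\varepsilon$-optimality and convergence of the gap}

By \eqref{eq:lower}, \eqref{eq:lb} and the feasibility of $\delta_r\ar$,
\begin{equation}\label{eq:sandwich}
0\le w(\ar)\le w^*\le\delta_r\,w(\ar).
\end{equation}
The optimality gap
\begin{equation}\label{eq:gap}
\varepsilon_r=(\delta_r-1)\,w(\ar)=(\delta_r-1)\,0.5\,\bar w\,\bigl(n+\mathbf{1}^\T L_r(\bx)\bigr)
\end{equation}
is thus non-negative, and $\varepsilon_r\le\varepsilon$ certifies that the design $\delta_r\ar$ is globally $\varepsilon$-optimal. We can now prove Theorem~3 of \citet{Tyburec2022}.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:feasible} hold and let the set $\cM$ of global minimizers be convex. Then $\varepsilon_r\to0$ as $r\to\infty$, for every choice of the optimal solutions $L_r$.
\end{theorem}

\begin{proof}
Suppose that $\varepsilon_r\ge\eta>0$ along a subsequence. By Proposition~\ref{prop:compact} and \eqref{eq:lower}, we may pass to a further subsequence along which $L_r\to\bar L\in\cL_\infty$, with $\bar L(w)\le w^*$. Along it, $\ar$ converges to $\ba^*=\bar L(\ba)$.

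We claim that $\ba^*\in\cM$. Otherwise, since $\cM$ is compact and convex, some affine function $h$ satisfies $h(\bz)>h(\ba^*)$ for all $\bz\in\cM$. But $h(\ba^*)=\bar L(h)$, so this contradicts Proposition~\ref{prop:point}.

Choose $\delta>1$ with $(\delta-1)w^*<\eta$. For large $r$ in the subsequence, $\delta\ar\ge\ba^*$. This holds by convergence in the coordinates with $a_e^*>0$, and by $\ar\ge\mathbf{0}$ in the others. By \eqref{eq:up}, $\delta\ar\in\cF$, so $\delta_r\le\delta$. Then \eqref{eq:sandwich} and \eqref{eq:gap} give $\varepsilon_r\le(\delta-1)w^*<\eta$, a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples have two elements, $w=a_1+a_2$, unit compliance bounds and $\bar w=w^*=1$.

\subsection{Two parallel elements}

Take one degree of freedom with stiffness $a_1^2+a_2^2$ and a unit load. Then $\cM=\{(1,0),(0,1)\}$. Every $L\in\cL_r$ satisfies $L(w)\ge L(a_1^2+a_2^2)\ge1$, so the average of the evaluations at the two minimizers is optimal in every relaxation. It gives $\ar=(1/2,1/2)$, $\delta_r=\sqrt2$ and $\varepsilon_r=\sqrt2-1$ for all $r$. Convexity of $\cM$ therefore cannot be omitted. That disconnected minimizers may leave a positive gap is known; see \citet[Section~3.3]{Handa2025}.

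\subsection{Fixed part at its compliance bound}

Take two load cases with the common stiffness matrix $\operatorname{diag}(1+a_1,a_2)$ and the loads $\bff_1=(1,0)^\T$ and $\bff_2=(0,1)^\T$. Every $L\in\cL_r$ satisfies $L(a_1)\ge0$ and $L(a_2)\ge1$, so $\ar=(0,1)$. The first compliance of $\delta\ar$ equals its bound for all $\delta$. The original construction \citep[Theorem~2]{Tyburec2022} assumes that scaling can bring every compliance strictly below its bound, and so does not cover this example for any $r$. Proposition~\ref{prop:scale} does, with $\delta_r=1$ and $\varepsilon_r=0$.

\section{Results and discussion}\label{sec:discussion}

We have proved the theorem of \citet{Tyburec2022} in its full setting, with several load cases, cubic stiffness terms, a fixed stiffness part, vanishing elements and any convex set of minimizers. Two of the original hypotheses were not needed: the strict compliance inequality along the scaling ray, and positive definiteness of $\bK_j(\ba)$ for $\ba>\mathbf{0}$.

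The proof also shows what each assumption contributes. The box constraints give compactness, convexity of $\cM$ places the limits of the first-order moments in $\cM$, and the semidefinite coefficients in \eqref{eq:G} control the scaling factor. Like the original theorem, the result is qualitative and gives no rate of convergence.

\end{document}
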